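# The resolution limit for testing a list of spikes with prescribed signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A train of at most $s$ real spikes on the torus is observed through the ideal low-pass filter with $T$ frequencies, in white Gaussian noise. Butucea, Delmas, Dutfoy and Hardy proposed a test of whether the spikes belong to a given list of $s^0$ locations with prescribed signs. We determine how far their separation conditions and their rate can be improved in this model. Let the list be $a/T$-separated and the spikes $b/T$-separated, with $a\ge b>1$ fixed and $T$ large.

The problem is governed by the density of the sign alternations that can be formed from listed points and admissible spikes. When this density is uniformly below the Nyquist rate, we find the minimax separation rate up to constants, for all $s$ and $s^0$. It is attained by a test that uses neither $s$ nor $b$. When the density exceeds the Nyquist rate, with some slack, on an interval of length $s/T$, the minimax separation is at least exponential in $s$.

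In the worst case over signed lists, the transition occurs on the curve $1/a+1/b=1$. Over positive lists it occurs on another explicit curve, which meets the first exactly when $a/b$ is an integer. The behaviour on the critical curves is left open.

**MSC2020 subject classifications:** Primary 62G10; secondary 42A05, 62C20.

**Keywords:** Goodness-of-fit testing, minimax lower bounds, off-the-grid methods, sign changes, super-resolution.

## 1. Introduction

A spectrum is often measured in order to be compared with a catalogue. The catalogue says where lines may occur and what their signs are, but it does not give their amplitudes. One then wants to know whether the sample contains a line that the catalogue does not allow.

Butucea, Delmas, Dutfoy and Hardy [4, Section 5] formulated this question as a minimax test, which they called goodness-of-fit of the dictionary. They proved an upper bound on the separation rate, assuming that the catalogue and the signal are each separated well enough for off-the-grid estimation.

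We show that the test has its own resolution limit. This limit depends on the signs in the catalogue, and it can be almost twice as fine as the limit for estimation. We also find the exact rate on the stable side of the limit.

### 1.1. Model

Let $T=2f_c+1$ with $f_c\in\mathbb N^*$. We dilate the torus by $T$, so that $\Theta=\mathbb R/T\mathbb Z$ and the Nyquist rate equals $1$. The distance on $\Theta$ is written $|\theta-\theta'|$. A set is *$a$-separated* if its points are at mutual distances at least $a$.

Let $\mathcal P\subset L^2(\Theta)$ be the space of real trigonometric polynomials of period $T$ and degree at most $f_c$. The features are the translates of the Dirichlet kernel:
$$\phi_\theta(t)=\frac1T\sum_{|j|\le f_c}e^{2i\pi j(t-\theta)/T}.$$
We have $\langle p,\phi_\theta\rangle=p(\theta)$ for $p\in\mathcal P$, and $(\phi_{\theta+j},\,1\le j\le T)$ is an orthonormal basis of $\mathcal P$. For a signed measure $\mu=\sum_\ell\beta_\ell\delta_{\theta_\ell}$ we set $\Phi\mu=\sum_\ell\beta_\ell\phi_{\theta_\ell}$. We observe
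$$y=\Phi\mu+\varepsilon w,\tag{1}$$
where $w$ is a standard Gaussian vector of $\mathcal P$ and $\varepsilon>0$ is known. This is the sampled model of [4, Section 4.3] with the features of [4, Section 7]. Errors of variance $\bar\sigma^2$ there correspond to $\varepsilon=\bar\sigma/\sqrt T$.

A *list* consists of $s^0\ge1$ locations $\theta^0_k$ that are $a$-separated, together with signs $v_k\in\{-1,1\}$. It is *positive* if all $v_k=1$. The unknown $\mu$ belongs to the set $\mathcal M(s,b)$ of signed measures with at most $s$ atoms and $b$-separated support. Throughout,
$$a\ge b>1\qquad\text{and}\qquad 1\le s\le T.$$
The condition $a\ge b$ says that the list is itself an admissible support.

### 1.2. Previous work

In model (1), Corollary 5.3 of [4] bounds the minimax separation by
$$C\varepsilon\,(s\vee s^0)\sqrt{\log T}.\tag{2}$$
Its separation conditions involve sums of absolute values of the sinc kernel, so they require $a$ and $b$ to grow at least like $\log s^0$ and $\log s$. No lower bound for this test is given there.

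For estimation, a constant separation suffices [6]. Moitra [14] located the sharp threshold: in our units, $b$-separated trains can be recovered stably if $b>2$, while for $b<2$ two of them can produce exponentially close data. Ingham–Beurling inequalities extend to unions of separated sets through divided differences [1]. They depend on the density of the union, which suggests the curve $1/a+1/b=1$, but they make no use of signs.

The link between signs and spectral gaps goes back to Sturm and Hurwitz: a real measure without low frequencies must change sign often. See Logan [12], Eremenko and Novikov [9], and Mitkovski and Poltoratski [13]. We need a local version of this principle that is stable under noise. Certificates built from Chebyshev systems or from products were used for positive sources in [8] and [16].

Our statistical tools come from the Gaussian sequence model. Sparse detection is treated in [2, 7]. Juditsky and Nemirovski [10] showed by moment matching that testing positivity is nearly as hard as estimation. Blanchard, Carpentier and Gutzeit [3] derived a lower bound with a factor $\log^{-3/2}$ for the orthant, and our lower bound uses a sparse version of their priors. Unbiased estimation of a smooth substitute for a non-smooth functional follows [11, 5].

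### 1.3. Description of the results

Subtracting a null signal from an alternative leaves two kinds of atoms. Those of the alternative have free locations and signs, and those of the null have imposed locations and signs. We call an alternating sequence of such points a *chain*.

If all chains have density uniformly below $1$, then for large $T$ the minimax separation is of order
$$\varepsilon\left(s\sqrt{\log\Big(1+\frac{\sqrt T}{s}\Big)}+\frac{s\wedge s^0}{\log^{3/2}\big(e+(s\wedge s^0)^2/s^0\big)}\right).\tag{3}$$
The first term is the cost of finding unlisted spikes, and the second is the cost of checking signs. If instead some chain has density above $1$ on an interval of length $s$, and its free points keep a fixed distance from the list, then the separation is at least $c\varepsilon e^{cs}$.

We then compute the largest density of chains over all signed lists and over all positive lists. This gives the two transition curves. We also show that signs alone can decide between the two behaviours. For $2<a<2b<3$, a nearly regular positive list is tested at rate (3), while the same locations with other signs require an exponential separation.

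### 1.4. Roadmap of the paper

Section 2 defines the test problem and the chains. Section 3 states the bounds for a given list, and Section 4 derives the resolution limits. The longer proofs are in Section 5.

## 2. Test problem and main assumption

### 2.1. Discrepancy and hypotheses

For $\mu=\sum_\ell\beta_\ell\delta_{\theta_\ell}$ with non-zero $\beta_\ell$, and for $\gamma\in\{1,2\}$, set
$$d_\ell=1\wedge\min\{|\theta_\ell-\theta_k^0|:\ v_k=\operatorname{sgn}\beta_\ell\},\qquad \mathcal D_\gamma(\mu)=\sum_\ell|\beta_\ell|\,d_\ell^{\gamma},$$
with $\min\emptyset=+\infty$. The metric used in [4] is $\pi\sqrt{(1-T^{-2})/3}$ times ours. Hence the discrepancy $\mathcal D_{T,r}$ of [4] is equivalent to $\mathcal D_2$, with constants depending only on the radius $r$. We test
$$H_0:\ \mu\in\mathcal M(s,b),\ \mathcal D_\gamma(\mu)=0\qquad\text{against}\qquad H_1(\rho):\ \mu\in\mathcal M(s,b),\ \mathcal D_\gamma(\mu)\ge\rho.$$
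For $\gamma=2$ this is the problem of [4], with $s$ read as an upper bound on the number of spikes.

The risk of a test is the sum of its maximal error probabilities of types I and II. Fix $\alpha\in(0,1)$, and let $\rho_\gamma^\star$ be the infimum of those $\rho$ for which some test has risk at most $\alpha$. Since $\mathcal D_2\le\mathcal D_1$, we have $\rho_2^\star\le\rho_1^\star$. We prove lower bounds for $\rho_2^\star$ and upper bounds for $\rho_1^\star$.

The positive constants $c$, $C$ and $T_0$ may change from line to line. They depend only on $\alpha,a,b$, and on $\kappa,B,\eta$ where these appear.

### 2.2. Alternating chains

Extend the list periodically to $\mathbb R$. A *$b$-chain* is a finite sequence $t_1\le\dots\le t_n$ carrying alternating signs, in which every term is declared either *listed* or *free*, subject to two rules:

- the listed terms are distinct points of the extended list, and a term at $\theta_k^0$ carries the sign $-v_k$;
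- the free terms are $b$-separated.

**Assumption 2.1** (Subcritical list). For some $\kappa\in(0,1)$ and $B\ge0$, every $b$-chain satisfies $n\le\kappa(t_n-t_1)+B$.

A chain has *margin* $\eta$ if all its free terms are at distance at least $\eta$ from the extended list.

*Remark 2.2* (Obtaining a margin). Let $b'>b$ and $\eta=\min((b'-b)/2,1/4)$. In a $b'$-chain, move each free term that is within $\eta$ of a list point $\theta$ to $\theta-\eta$ or $\theta+\eta$, keeping it on the same side of $\theta$. In case of a tie, use the order of the chain, or either side if $\theta$ is not in the chain. The result is a $b$-chain with margin $\eta$. Thus a margin costs only an arbitrarily small change in $b$.

## 3. Goodness-of-fit of a given list

### 3.1. Main results

Set
$$\psi_1(m,n)=m\sqrt{\log(1+\sqrt n/m)},\qquad \psi_2(m,n)=\frac{m}{\log^{3/2}(e+m^2/n)},$$
and $\psi=\psi_1(s,T)+\psi_2(s\wedge s^0,s^0)$, so that (3) equals $\varepsilon\psi$. The function $\psi_1$ is non-decreasing in both variables. Both $\psi_1/m$ and $\psi_2/m$ are non-increasing in $m$.

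**Theorem 3.1.** *For $T\ge T_0$ and every list, $\rho_2^\star\ge c\,\varepsilon\psi$.*

**Theorem 3.2.** *For $T\ge T_0$ and every list satisfying Assumption 2.1, $\rho_1^\star\le C\varepsilon\psi$. This bound is attained by a test that depends only on the list, $T$, $a$, $\varepsilon$ and $\alpha$.*

**Theorem 3.3.** *Let $\kappa>1$, $\eta\in(0,1]$ and $T\ge T_0$. Suppose that an interval of length $L>0$ contains a $b$-chain with margin $\eta$ and at least $\kappa L$ terms. Then*
$$\rho_2^\star\ge c\,\varepsilon\,e^{c(s\wedge L)}.$$

The proofs are in Sections 5.1 to 5.3.

### 3.2. Separation rates

Under Assumption 2.1, both $\rho_1^\star$ and $\rho_2^\star$ are of order $\varepsilon\psi$. The table compares this rate with (2), in units of $\varepsilon$ and up to constants. Here $\delta>0$ is fixed.

| Regime | Bound (2) | Minimax rate |
|---|---|---|
| $s^0\le s\le T^{1/2-\delta}$ | $s\sqrt{\log T}$ | $s\sqrt{\log T}$ |
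| $s\le T^{1/2-\delta}$, $s^0\ge s$ | $s^0\sqrt{\log T}$ | $s\sqrt{\log T}$ |
| $s^0\le\sqrt T\le s$ | $s\sqrt{\log T}$ | $s^{1/2}T^{1/4}$ |
| $s=s^0\ge T^{1/2+\delta}$ | $s\sqrt{\log T}$ | $s/\log^{3/2}T$ |

*Remark 3.4* (On the exponent $\gamma$). The squared distances in the discrepancy of [4] can be replaced by distances at no cost. No exponent $\gamma<1$ is possible. Indeed, $\|\phi_\theta-\phi_{\theta+d}\|\le\pi d$, so moving a listed spike of amplitude $c\varepsilon/d$ by a distance $d$ cannot be detected. Its discrepancy $c\varepsilon d^{\gamma-1}$ tends to infinity as $d\to0$.

## 4. Resolution limits

### 4.1. The worst signed list and the worst positive list

Let $N$ be the odd integer with $N-1<a/b\le N+1$. Let $\iota=1$ if $a/b\ge N$, and $\iota=-1$ otherwise. Define
$$\kappa_\pm=\frac1a+\frac1b,\qquad 
\kappa_+=\sup_{k\in\mathbb N^*}\ \frac{(N+1)(k+1)+2\iota}{\max\big(a,(N+\iota)b\big)+\max\big(ka,(kN+\iota)b\big)}.\tag{4}$$

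**Theorem 4.1.** *Let $a\ge b>1$ and $T\ge T_0$.*

1. *If $\kappa_\pm<1$, then $c\varepsilon\psi\le\rho_2^\star\le\rho_1^\star\le C\varepsilon\psi$ for every list and every $s\le T$. If $\kappa_\pm>1$, there is a list for which $\rho_2^\star\ge c\varepsilon e^{cs}$ for every $s\le T$.*
2. *The same two statements hold for positive lists, with $\kappa_+$ in place of $\kappa_\pm$.*
3. *We have $\kappa_+\le\kappa_\pm$, with equality if and only if $a/b$ is an integer.*

For $a=b$ both thresholds are at $b=2$, in agreement with [14]. As $a/b\to\infty$ they tend to $b=1$. For $a/b=3/2$, the threshold is $b=5/3$ for signed lists and $b=8/5$ for positive lists.

Call *pattern* a non-decreasing sequence of listed and free terms such that the listed terms are $a$-separated, the free terms are $b$-separated, and an odd number of free terms lies between any two consecutive listed terms. A chain of a positive list is a pattern. Conversely, a pattern can be given alternating signs so that all its listed terms are negative. The next lemma is proved in Section 5.4.

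**Lemma 4.2.** *Every finite pattern $t_1\le\dots\le t_n$ satisfies $n\le\kappa_+(t_n-t_1)+5$. Each ratio in the supremum in (4) is the density of a periodic pattern.*

*Proof of Theorem 4.1.* Every chain satisfies $n\le\kappa_\pm(t_n-t_1)+2$, and Lemma 4.2 applies to the chains of a positive list. The subcritical statements therefore follow from Theorems 3.1 and 3.2.

If $\kappa_\pm>1$, merge the listed terms $a\mathbb Z$ with the free terms $b\mathbb Z$. If $\kappa_+>1$, take a periodic pattern of density above $1$. In either case, dilate the sequence slightly, keeping its density above $1$, and restrict it to $[0,T/2]$. Give it alternating signs, with negative listed terms in the second case. Let the list consist of the listed terms with their signs reversed. Remark 2.2 provides a margin, and Theorem 3.3 applies with $L=T/2+1\ge s/2$.

For the last point, take $b=1$ by homogeneity. The numerator in (4) is the sum of $k+1$ and $(k+1)N+2\iota$. The denominator is at least $(k+1)a$, and also at least $(k+1)N+2\iota$. So each ratio is at most $1/a+1$, and equality forces $a=N+\iota$. As $k\to\infty$ the ratios tend to $(N+1)/\max(a,N)$, which equals $1/a+1$ only for $a=N$. This proves strict inequality when $a$ is not an integer. Equality is given by the limit when $a=N$, and by $k=1$ when $a=N+1$. ∎

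### 4.2. The same locations with different signs

**Corollary 4.3.** *Let $2<a<2b<3$ and $T\ge T_0$. Suppose that all gaps between consecutive listed locations lie in $[a,2b)$. If the list is positive, then $\rho_1^\star$ and $\rho_2^\star$ are of order $\varepsilon\psi$. For another choice of signs at the same locations, $\rho_2^\star\ge c\varepsilon e^{cs}$ for every $s\le T$.*

Here $b$ can be arbitrarily close to $1$, which is half the separation needed for estimation.

*Proof.* Suppose that the list is positive, and let $t<t'$ be successive positive terms of a chain. The negative term between them is either listed or free. If it is free, then $t'-t\ge2b$, so $(t,t')$ contains a list point. In both cases we assign a list point to the pair, and distinct pairs receive distinct points. A chain in an interval of length $L$ thus has at most $L/a+2$ positive terms. Assumption 2.1 holds with $\kappa=2/a$ and $B=5$.

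For the second claim, choose $b'>b$ with $1/(2b)+1/b'>1$. Merge the listed locations with $b'\mathbb Z$ on $[0,T/2]$, and choose the $v_k$ so that this sequence is a chain. Then apply Remark 2.2 and Theorem 3.3. ∎

## 5. Technical proofs

Montgomery and Vaughan [15] proved that $|\sum_{j\ne k}z_j\bar z_k/\sin\pi(x_j-x_k)|\le\delta^{-1}\sum_k|z_k|^2$ when the $x_k$ are $\delta$-separated modulo $1$. Applying this with $x_k=\theta_k^0/T$ and $z_k=\beta_ke^{\pm i\pi\theta_k^0}$ gives
$$(1-1/a)\,\|\beta\|_{\ell_2}^2\le\Big\|\sum_k\beta_k\phi_{\theta_k^0}\Big\|^2\le(1+1/a)\,\|\beta\|_{\ell_2}^2.\tag{5}$$

### 5.1. Proof of Theorem 3.1

Consider two priors on $\mu$, and let $\mathrm{TV}$ be the total variation distance between the resulting laws of $y$. Every test has risk at least $1-\mathrm{TV}$, minus the probabilities that the priors fall outside $H_0$ and $H_1(\rho)$ respectively. We bound $\mathrm{TV}$ through the $\chi^2$ divergence, and treat the two terms of $\psi$ separately.

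**Unlisted spikes.** Consider the points $\theta+\lceil b\rceil j$ for $1\le j\le T/\lceil b\rceil$. They are $b$-separated and their features are orthonormal. For uniform $\theta$, each of them is within $1/4$ of the list with probability at most $1/2$. So for some $\theta$ we can keep $n\ge T/(4\lceil b\rceil)$ of them, all at distance at least $1/4$ from the list.

Let $m=s\wedge n$. As in [2], choose $m$ of these points uniformly and give them amplitudes $\pm\varepsilon\beta$ with independent uniform signs. Compare this prior with $\mu=0$. If $S$ and $S'$ are independent copies of the support, the comparison of hypergeometric and binomial laws yields
$$1+\chi^2=\mathbb E\big[\cosh(\beta^2)^{|S\cap S'|}\big]\le\exp\Big(\frac{m^2}{n}(\cosh\beta^2-1)\Big).$$
For $\beta^2=\log(1+c_0\sqrt n/m)$, the right side is at most $e^{c_0^2/2}$. For small $c_0$, every test therefore has risk above $\alpha$. Under the prior, $\mathcal D_2\ge m\varepsilon\beta/16\ge c\varepsilon\psi_1(s,T)$.

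**Wrong signs.** Now let $m=s\wedge s^0$ and $n=s^0$. We may assume that $m$ exceeds a large constant, since otherwise $\psi_2(m,n)\le C\psi_1(s,T)$.

We use a lemma of [10], in the form given in [3, (6.5)]. For $D\in\mathbb N^*$, $M>0$ and $h=M/(4D^2)$, there are probability measures $\nu_0$ on $[-M,0]$ and $\nu_1$ on $[-M,0]\cup\{h\}$ that have the same moments up to order $D$ and satisfy $\nu_1(\{h\})\ge1/2$.

Take $M^2=D/(2e)$ and $z=m/(2n)$. Under prior $i\in\{0,1\}$, let $u_1,\dots,u_n$ be independent with law $(1-z)\delta_0+z\nu_i$, and set
$$\mu=-\frac{\varepsilon}{\sqrt2}\sum_kv_ku_k\delta_{\theta_k^0}.$$
By (5), the map $u\mapsto\Phi\mu/\varepsilon$ is a contraction. Hence $y$ can be simulated from $u+\xi$, where $\xi$ is standard Gaussian in $\mathbb R^n$, by applying this map and adding independent noise. It suffices to compare the laws of $u+\xi$.

Let $Q_i$ be the law of one coordinate. Since $Q_0\ge\frac12\mathcal N(0,1)$, the Hermite expansion gives
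$$\chi^2(Q_1,Q_0)\le2z^2\sum_{j>D}\frac{(2M^j)^2}{j!}\le8z^22^{-D}.$$
The divergence between the product laws is thus at most $\exp(2^{1-D}m^2/n)-1$. It is as small as we wish for $D=\lceil C\log(e+m^2/n)\rceil$ with $C$ large.

By Chebyshev's inequality, under either prior $\mu$ has more than $m$ atoms with probability at most $2/m$. Outside this event, prior $0$ lies in $H_0$, because $a\ge b$. Under prior $1$, at least $m/8$ coordinates equal $h$, except with probability at most $16/m$. Each of them gives an atom with the wrong sign, for which $d_\ell=1$. Then $\mathcal D_2\ge c\varepsilon mh\ge c\varepsilon\psi_2(m,n)$. ∎

### 5.2. Proof of Theorem 3.2

We first build localized polynomials with prescribed sign changes. They reduce the problem to two tests in the sequence model.

For a multiset $Z\subset\Theta$ of even cardinality, with fixed representatives in $\mathbb R$, set
$$\Pi_Z(t)=\prod_{z\in Z}\sin\frac{\pi(t-z)}T,\qquad \omega_Z(t)=\prod_{z\in Z}\big(1\wedge|t-z|\big).$$
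Then $\Pi_Z$ is a trigonometric polynomial of degree $|Z|/2$.

**Lemma 5.1** (Localized products). *Let $\kappa\in(0,1)$, $B\ge0$ and $T\ge T_0$. Suppose that $|Z|$ is even and that every interval of length $L$ contains at most $\kappa L+B$ points of the periodic extension of $Z$. Then for each $x\in\Theta$ there is $P_x=W_x\Pi_Z\in\mathcal P$, with $W_x\ge0$, such that*
$$|P_x(x)|=\omega_Z(x)\qquad\text{and}\qquad|P_x(t)|\le\frac{C\,\omega_Z(t)}{(1+|t-x|)^2}\quad\text{for all }t\in\Theta.$$

*Proof.* Take $x=0$. We add double zeros until the zeros are evenly distributed.

Let $n$ be the least even integer with $n\ge\kappa T+B$. Then $|Z|\le n\le T$ for large $T$. For $t\in[0,T]$, set
$$E(t)=\frac{nt}T-\#\big(Z\cap(0,t]\big),\qquad \bar E(t)=\min\Big(E(T),\ \sup_{[0,t]}E\Big).$$
For $t'\le t$ we have $-B\le E(t)-E(t')\le t-t'$. So $\bar E$ is non-decreasing and $1$-Lipschitz, and $|\bar E-E|\le B$. It goes from $0$ to the even integer $n-|Z|$.

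For $1\le j\le(n-|Z|)/2$, let $y_j$ be the first point where $\bar E=2j$. These points are at least $2$ apart in $[2,T]$. If one lies in $(T-1,T]$, move it to $T-1$. Let $Z'$ consist of $Z$ and two copies of each $y_j$. Then $\omega_{Z'}\le\omega_Z$ and $\omega_{Z'}(0)=\omega_Z(0)$. Moreover, the function
$$\Delta(u)=\#\big(Z'\cap(0,u]\big)-nu/T$$
vanishes at $0$ and $T$ and satisfies $|\Delta|\le B+4$.

Write $|\Pi_{Z'}|=\omega_{Z'}e^V$, where
$$V(t)=\sum_{z\in Z'}\lambda(t-z),\qquad\lambda(u)=\log\frac{|\sin(\pi u/T)|}{1\wedge|u|}.$$
The function $\lambda$ is Lipschitz on $\Theta$. With absolute constants, $|\lambda'(u)|\le C/(1+|u|)$, and $|\lambda''(u)|\le C/|u|^2$ for $|u|>1$. Integration by parts gives
$$V(t)-V(0)=\int_0^T\big(\lambda'(t-u)-\lambda'(-u)\big)\Delta(u)\,du.$$
Use the bound on $\lambda'$ where $|u|\le2|t|+2$, and the bound on $\lambda''$ elsewhere. We obtain $|V(t)-V(0)|\le A\log(2+|t|)$, with $A$ depending only on $B$.

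Let $k=\lceil A/2\rceil+1$, $J=\lfloor(1-\kappa)T/(4k)\rfloor$ and
$$F(t)=\Big(\frac{\sin(\pi Jt/T)}{J\sin(\pi t/T)}\Big)^{2k}.$$
We have $F(0)=1$ and $0\le F(t)\le C(1+|t|)^{-A-2}$. The polynomial $P_0=e^{-V(0)}F\,\Pi_{Z'}$ has degree at most $n/2+(1-\kappa)T/4$, which is at most $f_c$ for large $T$. It has the required properties. ∎

**Lemma 5.2** (Sign certificate). *Under Assumption 2.1 and for $T\ge T_0$, every $\mu\in\mathcal M(s,b)$ admits $p\in\mathcal P$ such that, for all $\ell$, $k$ and $t$,*
$$\operatorname{sgn}(\beta_\ell)\,p(\theta_\ell)\ge d_\ell,\qquad v_k\,p(\theta_k^0)\le0,\qquad|p(t)|\le C\sum_\ell(1+|t-\theta_\ell|)^{-2}.$$

*Proof.* Label each $\theta_\ell$ by $\operatorname{sgn}\beta_\ell$ and each $\theta_k^0$ by $-v_k$. Order all these points around $\Theta$, breaking ties arbitrarily. Let $Z$ consist of the midpoints of the arcs that join consecutive points with opposite labels. Then $|Z|$ is even. For one choice of sign, $\pm\Pi_Z$ times the label is non-negative at every labelled point.

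Any $n$ consecutive points of the periodic extension of $Z$ enclose a $b$-chain with $n-1$ terms. So Lemma 5.1 applies with $\kappa$ and $B+1$.

We claim that $\omega_Z(\theta_\ell)\ge c\,d_\ell$. Let $z\in Z$ be the midpoint of an arc $[u,u']$. Since $\theta_\ell$ is not interior to this arc, the whole arc lies within $2|z-\theta_\ell|$ of $\theta_\ell$. One endpoint has the label $-\operatorname{sgn}\beta_\ell$. That endpoint is either another atom of $\mu$ or a list point with $v_k=\operatorname{sgn}\beta_\ell$. Hence $|z-\theta_\ell|\ge d_\ell/2$.

At most one labelled point other than $\theta_\ell$ lies within $1/2$ of $\theta_\ell$. So at most one $z\in Z$ satisfies $|z-\theta_\ell|<1/4$. At most $B+3$ points of $Z$ lie within $1$ of $\theta_\ell$, and the claim follows with $c=4^{-B-3}/2$.

Take $p=\pm c^{-1}\sum_\ell P_{\theta_\ell}$. All the summands are non-negative multiples of $\Pi_Z$, so no cancellation occurs. ∎

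The certificate $p$ depends on $\mu$ and is used only in the analysis. We now define two linear maps that depend only on the list.

Apply Lemma 5.1 with $\kappa=1/a$, $B=2$, $x=\theta_k^0$ and $Z=\{\theta_j^0:j\ne k\}$, adding the point $\theta_k^0+1$ to $Z$ if parity requires it. After a possible change of sign, we obtain $q_k\in\mathcal P$ with $q_k(\theta_j^0)=\mathbf 1_{\{j=k\}}$ and
$$|q_k(t)|\le C\,(1+|t-\theta_k^0|)^{-2}\prod_{j\ne k}\big(1\wedge|t-\theta_j^0|\big).\tag{6}$$
For $f\in\mathcal P$, define $\mathsf Uf\in\mathbb R^{s^0}$ and $\mathsf Rf\in\mathbb R^T$ by
$$(\mathsf Uf)_k=-v_k\langle f,q_k\rangle,\qquad(\mathsf Rf)_j=f(j)-\sum_k\langle f,q_k\rangle\,\phi_{\theta_k^0}(j).$$
The matrix $(q_k(j))$ has bounded absolute row and column sums. Schur's test and (5) show that $\mathsf U$ and $\mathsf R$ have operator norms at most some $K$ depending only on $a$. Under $H_0$, we have $\mathsf R\Phi\mu=0$ and $\mathsf U\Phi\mu\le0$ coordinatewise.

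For a vector $u$ and a set $J$ of indices, write
$$\Gamma_J(u)=\sum_{k\in J}(u_k)_+-12\sum_{k\notin J}|u_k|.$$

**Lemma 5.3** (Stability). *Under Assumption 2.1 and for $T\ge T_0$, let $\mu\in\mathcal M(s,b)$, $u=\mathsf U\Phi\mu$ and $r=\mathsf R\Phi\mu$. There are sets $I$ and $J$, with $|I|\le s$ and $|J|\le Cs$, such that*
$$\mathcal D_1(\mu)\le C\Big(\sum_{j\in I}|r_j|+\Gamma_J(u)\Big).$$

*Proof.* The polynomial of Lemma 5.2 satisfies $\|p\|_\infty\le C$ and $\sum_j|p(j)|\le Cs$. Let $I$ index the $s$ largest $|r_j|$. Then
$$\mathcal D_1(\mu)\le\langle p,\Phi\mu\rangle=\sum_jp(j)r_j+\sum_k|p(\theta_k^0)|\,u_k\le C_1\Big(\sum_{j\in I}|r_j|+\sum_k(u_k)_+\Big).$$
For $A\ge1$, let $J$ index the list points within distance $A$ of the support of $\mu$. Then $|J|\le(2A+1)s$. For $k\notin J$, the product in (6) at $t=\theta_\ell$ is at most $d_\ell$. Therefore
$$\sum_{k\notin J}|u_k|\le C\sum_\ell|\beta_\ell|\,d_\ell\sum_{k\notin J}(1+|\theta_\ell-\theta_k^0|)^{-2}\le\frac{C_2}{A}\,\mathcal D_1(\mu).$$
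Since $\sum_k(u_k)_+\le\Gamma_J(u)+13\sum_{k\notin J}|u_k|$, it suffices to take $A=1\vee26C_1C_2$. ∎

**Lemma 5.4** (Two sequence tests). *Let $X\sim\mathcal N(u,I_n)$. There are tests $\Psi_1$ and $\Psi_2$, depending only on $n$ and $\alpha$, with the following properties for every $1\le m\le n$ and every set $J$ with $|J|\le m$.*

1. *With probability at least $1-\alpha$, $\Psi_1$ accepts when $u=0$, and rejects when $\sum_{k\in J}|u_k|\ge C\psi_1(m,n)$.*
2. *With probability at least $1-\alpha$, $\Psi_2$ accepts when $u\le0$, and rejects when $\Gamma_J(u)\ge C(\psi_1(m,n)+\psi_2(m,n))$.*

*Proof.* Rounding $m$ up to a power of two at most doubles $\psi_1$ and $\psi_2$. We build one statistic for each power of two $m\le2n$, and reject if any of them exceeds its threshold. Below, $\lambda$ is a large constant and $\xi\sim\mathcal N(0,1)$.

For $\tau>0$, let $G_\tau(x)=(x-\tau)_+-\mathbb E(\xi-\tau)_+$ and $g_\tau(x)=\mathbb EG_\tau(x+\xi)$. The first two moments of $(\xi-\tau)_+$ are at most $e^{-\tau^2/2}/2$. The function $g_\tau$ is non-decreasing and $1$-Lipschitz, vanishes at $0$, and satisfies
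$$g_\tau(x)\ge(x-\tau)_+-e^{-\tau^2/2}.\tag{7}$$
The variance of $G_\tau(x+\xi)$ is at most $1$ for all $x$, and at most $e^{-\tau^2/2}$ for $x\le0$.

*The test $\Psi_2$ for $m\le\sqrt n$.* Take $\tau^2=8\log(1+\sqrt n/m)$ and reject if $S_m=\sum_kG_\tau(X_k)>\lambda m$. For $u\le0$, the mean of $S_m$ is non-positive and its variance is at most $m^4/n$. By Chebyshev's inequality, the rejection probabilities sum to at most $2/\lambda^2$.

Under the alternative, replacing $u_k$ by $u_k\wedge0$ for $k\notin J$ can only decrease $S_m$. After this replacement, the mean is at least $\Gamma_J(u)-(\tau+1)m$ and the variance is at most $2m^2$. Chebyshev's inequality gives the required power.

*The test $\Psi_1$.* For $m\le\sqrt n$, repeat this argument with $(|x|-\tau)_+-\mathbb E(|\xi|-\tau)_+$ in place of $G_\tau$. Since $|x+\xi|$ is stochastically increasing in $|x|$, the coordinates outside $J$ can be replaced by $0$.

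For $m>\sqrt n$, reject if $\|X\|^2-n>\lambda\sqrt n$. This single statistic has mean $\|u\|^2$ and variance $2n+4\|u\|^2$. Under the alternative, $\|u\|^2\ge C^2\psi_1(m,n)^2/m\ge C^2\sqrt n\log2$, which suffices.

*The test $\Psi_2$ for $m>\sqrt n$.* Let $M^2=\frac14\log(e^4+m^2/n)\ge1$ and $h=M^{-3}$. We use a band-limited analogue of the Chebyshev polynomials, of a kind familiar from Logan's work:
$$g(x)=h\Big(\cos\big(M\sqrt{x(x-M)}\big)-1\Big).$$
This function is entire of exponential type $M$, and $|g|\le2e^{M^2/2}$ on $\mathbb R$. Bernstein's inequality gives $\|g^{(j)}\|_\infty\le M^j\|g\|_\infty$. Hence
$$G=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\,g^{(2j)}$$
is bounded by $2e^{M^2}$. Expanding in Taylor series, with absolute convergence, gives $\mathbb EG(x+\xi)=g(x)$.

We have $g\le0$ on $\mathbb R_-$ and $g\ge-2h$ on $\mathbb R$. The inequalities $\cos z\ge1-z^2/2$ and $\cosh z\ge1+z^2/2$ also give $g(x)\ge x(1-x/M)/2$. It follows that $\bar g=g+g_{M/4}$ satisfies
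$$\bar g\le0\ \text{ on }\mathbb R_-,\qquad\bar g(x)\ge-3|x|,\qquad\bar g(x)\ge x_+/4-Ch.$$
For the last inequality, use $g(x)\ge x/4$ on $[0,M/2]$. Elsewhere use $g\ge-2h$, inequality (7), and $e^{-M^2/32}\le Ch$.

Reject if $S_m=\sum_k(G+G_{M/4})(X_k)>\lambda mh$. For every $u$,
$$\operatorname{Var}(S_m)\le9ne^{2M^2}\le C(mh)^2\,(m^2/n)^{-1/4}.$$
For $u\le0$ the mean is non-positive, so the rejection probabilities sum to at most $C/\lambda^2$. Under the alternative, the mean is at least $\Gamma_J(u)/4-Cmh$. Since $mh\le8\psi_2(m,n)$, Chebyshev's inequality completes the proof. ∎

*End of the proof of Theorem 3.2.* The Gaussian vectors $\mathsf Ry/(K\varepsilon)$ and $\mathsf Uy/(K\varepsilon)$ have known covariances bounded by the identity. Add independent Gaussian noise to each so that its covariance becomes the identity. Apply $\Psi_1$ to the first and $\Psi_2$ to the second, with $\alpha/6$ in place of $\alpha$, and reject if either does. The type I error is at most $\alpha/3$.

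Let $m=s^0\wedge\lceil Cs\rceil$, with $C\ge1$ from Lemma 5.3. By the monotonicity properties in Section 3.1, $\psi_1(m,s^0)+\psi_2(m,s^0)\le C\psi$. If $\mathcal D_1(\mu)\ge C\varepsilon\psi$ with $C$ large, Lemma 5.3 shows that one of the two rejection conditions of Lemma 5.4 holds. The type II error is then at most $\alpha/6$.

To remove the randomization, reject when the conditional probability of rejection given $y$ exceeds $1/2$. By Markov's inequality this at most doubles each error, so the risk is at most $\alpha$. The construction uses neither $s$, $b$, $\kappa$ nor $B$. ∎

### 5.3. Proof of Theorem 3.3

By Theorem 3.1, we may assume that $s\wedge L$ exceeds a large constant. Cut the interval into $\lceil2L/(s\wedge L)\rceil$ equal parts. Their length $L_0$ lies between $(s\wedge L)/3$ and $(s\wedge L)/2$, and one of them contains at least $\kappa L_0$ terms. Translate it to $[0,L_0]$. It contains at most $L_0+1\le s$ terms of each kind. Since $L_0\le T/2$, distances within it agree with distances on $\Theta$.

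**A measure with the signs of the chain.** Fix $\lambda\in(0,1)$ with $(1+2\lambda)^2<\kappa$. Set $\Lambda=(1+2\lambda)L_0$ and $J=\lceil(1+2\lambda)\Lambda/2\rceil$. For large $L_0$ we can select $2J+2$ consecutive terms $t_j$ of the chain. They are distinct because of the margin.

The trigonometric polynomials of period $\Lambda$ and degree at most $J$ form a space of dimension $2J+1$. So they are all annihilated by some real measure $\nu=\sum_jc_j\delta_{t_j}$ with $\sum_j|c_j|=1$.

The product of $\sin(\pi(t-t_l)/\Lambda)$ over $l\notin\{j,j+1\}$ is such a polynomial. Its values at $t_j$ and $t_{j+1}$ are non-zero and have the same sign. Hence the $c_j$ are non-zero and alternate. Replacing $\nu$ by $-\nu$ if necessary, their signs are those of the chain.

**This measure is almost invisible.** Let $k=\lfloor\lambda^2L_0\rfloor\ge2$. We use Ehrenpreis's cutoff: let $\chi$ be the indicator of $[-\lambda L_0/2,L_0+\lambda L_0/2]$, convolved $k$ times with the uniform density on a centred interval of length $\lambda L_0/k$. Then $\chi=1$ on $[0,L_0]$, its support has length $\Lambda$, and $|\hat\chi(\xi)|\le\Lambda(2\lambda/|\xi|)^k$.

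For $|\xi|\le\pi$ and $t\in[0,L_0]$, the Fourier series of $\chi(t)e^{i\xi t}$ gives
$$e^{i\xi t}=\frac1\Lambda\sum_{j\in\mathbb Z}\hat\chi\Big(\frac{2\pi j}\Lambda-\xi\Big)e^{2i\pi jt/\Lambda}.$$
The terms with $|j|\le J$ are annihilated by $\nu$. For $|j|=J+l$ we have $|2\pi j/\Lambda-\xi|\ge2\pi(\lambda+l/\Lambda)$. Therefore
$$\Big|\int e^{i\xi t}\,\nu(dt)\Big|\le2\pi^{-k}\sum_{l\ge1}\Big(1+\frac l{\lambda\Lambda}\Big)^{-2}\le\delta:=2\lambda\Lambda\pi^{-k}.$$
By Parseval's identity, $\|\Phi\nu\|\le\delta\le Ce^{-cL_0}$.

**Two hypotheses.** Write $\nu=\mu-\mu^0$, where $\mu$ is the restriction of $\nu$ to the free terms. Then $\mu\in\mathcal M(s,b)$, and $\mu^0$ satisfies $H_0$. Let $|\cdot|_1$ denote total mass in absolute value. By (5),
$$|\mu^0|_1\le C\sqrt{L_0}\,\|\Phi\mu^0\|\le C\sqrt{L_0}\,(|\mu|_1+\delta).$$
Since $|\mu|_1+|\mu^0|_1=1$, we get $|\mu|_1\ge c/\sqrt{L_0}$ for large $L_0$. The margin then gives $\mathcal D_2(\mu)\ge c\eta^2/\sqrt{L_0}$.

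Multiply $\mu$ and $\mu^0$ by $(1-\alpha)\varepsilon/\delta$. The two laws of $y$ are then at total variation distance at most $(1-\alpha)/\sqrt{2\pi}$, so every test has risk above $\alpha$. The discrepancy is at least $c\varepsilon e^{cL_0}$. ∎

### 5.4. Proof of Lemma 4.2

By homogeneity, take $b=1$. Letting $k\to\infty$ in (4) gives
$$\kappa_+\ge\frac{N+1}{\max(a,N)}\ge1.\tag{8}$$
The ratio in (4) for $k=0$ is smaller than the ratio for $k=1$, so it is also at most $\kappa_+$.

A *block* consists of a listed term and the free terms between it and the next listed term. Its *size* is the number of these free terms, which is odd. We cut the pattern into pieces and show that each inner piece has at most $\kappa_+$ terms per unit length.

**Case $\iota=1$, that is, $N\le a\le N+1$.** Call a block *short* if its size is at most $N$, and *long* otherwise. Cut just after the last free term of each long block. A piece between two cuts consists of $k\ge0$ short blocks, of sizes $n_1,\dots,n_k$, followed by a long block of size $N+2+j$ with $j\ge0$. It has $\sum_i(n_i+1)+N+3+j$ terms, and its length is at least
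$$\max\Big(ka,\ 1+\sum_in_i\Big)+N+1+j.$$
If all $n_i=N$, these two quantities are the numerator and the denominator in (4), each increased by $j$. Their ratio is at most $\kappa_+$, because $\kappa_+\ge1$. Otherwise some $n_i\le N-2$. The piece then has at most $k(N+1)+(N+1+j)$ terms and length at least $ka+(N+1+j)$, and (8) applies.

The two end pieces consist of short blocks, at most three runs of free terms, and at most two further listed terms. A short block has at most $N+1\le\kappa_+a$ terms, and a run of $l$ free terms has length at least $l-1$. The end pieces thus contribute an excess of at most $5$.

**Case $\iota=-1$, that is, $N-1<a<N$.** Call a block *short* if its size is at most $N-2$, and *long* otherwise. Cut just before each short block and just before the last listed term. A piece between two cuts consists of one short block and $k\ge0$ long blocks of total size $kN+j$, with $j\ge0$ even. It has at most $(N+1)(k+1)-2+j$ terms, and its length is at least
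$$a+\max(ka,\ kN+j-1).$$
For $j=0$ these are the numerator and the denominator in (4). For $j\ge2$ the length is at least $N(k+1)+(j-2)$, and (8) applies.

The initial run of free terms contributes an excess of at most $1$. The long blocks before the first cut have $k(N+1)+j$ terms and length at least $kN+j-1$, so they contribute at most $2$. The last listed term and the free terms after it contribute at most $2$. This proves the first statement.

**Periodic patterns.** Fix $k\ge1$ and let $\Lambda=\max(ka,kN+\iota)$. Place

- listed terms at $i\Lambda/k$, for $0\le i\le k$;
- free terms at $j\Lambda/(kN+\iota)$, for $0\le j\le kN+\iota$;
- free terms at $\Lambda+j$, for $1\le j\le N+\iota-1$.

Repeat this configuration with period $\Lambda+\max(a,N+\iota)$. Both separation conditions hold. At the ties $0$ and $\Lambda$, order the free terms outside the two listed terms if $\iota=1$, and between them if $\iota=-1$.

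For $0<i<k$, the listed term of index $i$ lies strictly between the free terms of indices $iN$ and $iN+\iota$. So each period has $k$ blocks of size $N$ and one block of size $N+2\iota$. These sizes are odd, and the density is the $k$th ratio in (4). ∎
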